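\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}

\title{The Exact Minimax Regret of Policy Learning\\ with Counterfactual Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counterfactual utility values a treatment through all of a unit's potential outcomes, as the principle ``do no harm'' requires. Its expectation is generally unidentified, so existing policy learning methods estimate bounds on it and optimize the worst case. We solve the underlying finite-sample decision problem instead. Take any bounded utility, any number of treatments, and discrete or continuous outcomes. The minimax regret of learning from $n$ experimental units, against the hardest class of $M$ policies, is $\Omega(\log M/n)$. Here $\Omega(R)$ is an explicit function: the largest gain from a recommendation that carries at most $R$ nats of information about the observed outcome. The formula is an upper bound for all $n$ and $M$. When $\log M\gg(\log n)^2$ it is asymptotically exact, including the leading constant of the sampling term, for both fixed and adaptive experiments. We obtain the constants in closed form for the asymmetric utility of Ben-Michael, Imai and Jiang. For ordinary welfare with $K$ treatments the formula gives $\sqrt{(K-1)\log M/(2n)}$. For observational data, we give a doubly robust learner that attains $\Omega(0)$ without estimating any identification bounds, and improves on it when good estimates are available.
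\end{abstract}

\section{Introduction}

Consider a physician in the following position.
\begin{quote}
A very large trial finds that 60\% of patients survive with a drug and 40\% survive without it. Perhaps the drug saves one patient in five and kills nobody. Perhaps it saves three in five and kills the other two. The physician counts a death that she causes twice as heavily as one that she fails to prevent. She should prescribe in the first case and refuse in the second, and no trial can tell her which case holds.
\end{quote}
A real physician has two further difficulties. Her trial is finite, and she wants to tailor treatment to the patient. How well can she do against all three difficulties at once?

\citet{BIJ} introduced policy learning with such \emph{counterfactual utilities}. They first derive a minimax objective as if the conditional outcome distributions were known, and then estimate that objective. Their guarantee contains the regrets of several nuisance classifiers, so it is informative only when these can be learned. They also point out a divide in the literature. Work that solves the finite-sample minimax regret problem does not treat classes of individualized policies, while work that treats such classes resolves the ambiguity at the population level first. They leave stochastic policies, multiple treatments and general outcomes open.

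This paper solves the finite-sample problem over classes of individualized policies in that generality. Imagine an adviser who sees all of a patient's potential outcomes and recommends a treatment. Let $\Omega(R)$ be the largest average gain from following the advice, subject to its revealing on average at most $R$ nats about the outcome recorded in the experiment. (Throughout, $\Omega$ denotes this function and is not order notation.) Our main result, Theorem~\ref{thm:main}, says that
\[
\text{minimax regret with $n$ units against $M$ policies}\;\approx\;\Omega\!\left(\frac{\log M}{n}\right).
\]
One function thus accounts for both kinds of uncertainty. Its intercept $\Omega(0)$ is the price of ambiguity, and its growth is the price of sampling.

The formula has three consequences. First, the price of sampling is at most $\sqrt{8K\log M/n}$ in a balanced trial with $K$ treatments. This is the same order as for ordinary utilities, however many principal strata there are, and it needs no smoothness, margin or outcome-model assumption. Second, it yields sharp constants. If saving a life is worth one unit, the minimax regret of our physician is
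\[
0.101\ldots+\{0.846\ldots+o(1)\}\sqrt{\log M/n}
\]
when $(\log n)^2\ll\log M\ll n$. A balanced trial attains this, and no adaptive experiment improves either constant. Third, the lower bound persists when the covariates determine every patient's principal stratum. Hence nuisance terms of the kind found in existing guarantees cannot be eliminated.

\paragraph{Related Literature.}
The minimax regret approach to treatment choice is due to \citet{Manski04}. Exact solutions are known for two treatments in particular experiments \citep{Stoye09}, including partially identified ones, where randomization is often optimal \citep{Manski07,Stoye12,Yata}. For policy classes and identified welfare, \citet{KT}, \citet{AW} and \citet{ZAW} obtain regret bounds of the optimal order, in terms of VC-type complexities and without sharp constants. \citet{KI} show that counterfactual welfare comparisons are identified only for additive utilities. For unidentified objectives, \citet{DAdamo}, \citet{BM} and \citet{ZLH} develop the two-step approach further, with guarantees that rely on convergence rates for the estimated outcome distributions.

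Our proofs borrow from learning theory and information theory. The minimax step in Lemma~\ref{lem:step} is the ``exploration by optimization'' device of \citet{LG}, in the form studied by \citet{FRSS} and \citet{XZ}, which descends from \citet{RVR}. The closest characterization we know is that of \citet{Lattimore} for partial monitoring, including the unidentified payoffs of \citet{Rustichini}. It determines the exponent of the regret but not its constant. Our lower bound uses independent random policies, as \citet{CB} did to find the sharp constant for binary prediction with full information. We analyze them by a truncation argument in the style of channel resolvability \citep{HV}. Section~\ref{sec:obs} uses the random playout method of \citet{RSS}, and the insertion of a test point is the leave-one-out argument of \citet{HLW}. To our knowledge, the exact formula is new even for standard utilities.

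\paragraph{Paper outline.}
Section~\ref{sec:prelim} states the decision problem, and Section~\ref{sec:omega} introduces $\Omega$. Section~\ref{sec:learn} gives the algorithm, the main theorem and the observational extension. Section~\ref{sec:app} evaluates the formula, and Section~\ref{sec:disc} discusses its limits. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and assumptions}

There are $K\ge2$ treatments, indexed by $[K]=\{1,\dots,K\}$, and $\Delta_K$ is the set of lotteries over them. A unit has covariates $X\in\mathcal X$ and potential outcomes $Y=(Y(1),\dots,Y(K))$. Each $Y(k)$ lies in a standard Borel space with a fixed $\sigma$-finite measure $\nu_k$, such as counting measure, Lebesgue measure, or a sum of the two kinds.

Let $\Gamma$ be the set of laws of $Y$ whose marginals have densities $\mu=(\mu_1,\dots,\mu_K)$ with respect to these measures. Let $\Gamma(\mu)$ be those with marginals $\mu$. The joint law need not have a density. A \emph{population} $P$ is any law of $(X,Y)$ whose conditional laws $\gamma_x$ of $Y$ given $X=x$ lie in $\Gamma$. We write $\mu_x$ for the marginals of $\gamma_x$. Units are drawn independently from $P$. Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information.

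\begin{assumption}[Experiment]\label{a:exp}
A compact convex set $\cE\subseteq\Delta_K$ of designs is given, and $\eta=\max_{e\in\cE}\min_ke_k>0$. For $i=1,\dots,n$, the experimenter sees $X_i$ and all earlier records, chooses $e_i\in\cE$, draws $D_i\sim e_i$, and records $Y_i(D_i)$.
\end{assumption}

A conventional trial has $\cE=\{e\}$. A fully adaptive one has $\cE=\Delta_K$. We maintain Assumption~\ref{a:exp} except in Section~\ref{sec:obs}.

\subsection{Counterfactual utilities and minimax regret}

A counterfactual utility is a measurable function $u(d;y)\in[0,1]$ of the treatment and the whole vector of potential outcomes. For $p\in\Delta_K$ and $\gamma\in\Gamma$, write $u(p;\gamma)=\sum_dp_d\int u(d;y)\,\gamma(dy)$. The value of a policy $\pi:\mathcal X\to\Delta_K$ is $V(\pi)=\E\,u(\pi(X);\gamma_X)$.

A \emph{procedure} consists of a rule for choosing the designs and a map from the data to a stochastic policy $\hat\pi$. Given a class $\Pi$ of deterministic policies, define
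\[
\Reg_n(\Pi)=\inf_{\text{procedures}}\ \sup_P\Big\{\sup_{\pi\in\Pi}V(\pi)-\E\,V(\hat\pi)\Big\},
\qquad
\Reg_n(M)=\sup_{\mathcal X,\ |\Pi|\le M}\Reg_n(\Pi).
\]
The regret is measured in true, unidentified welfare. The supremum over $P$ covers sampling error and ambiguity together. The learned policy need not belong to $\Pi$.

\subsection{Minimax regret with known marginals: A review}

If there are no covariates and the marginals $\mu$ are known, the minimax regret is
\begin{equation}\label{eq:r}
r(\mu)=\min_{p\in\Delta_K}\ \max_{j\in[K]}\ \sup_{\gamma\in\Gamma(\mu)}\{u(j;\gamma)-u(p;\gamma)\}.
\end{equation}
We write $\bar r=\sup_\mu r(\mu)$.

When $K=2$ we label the treatments $0$ and $1$. Let $L(\mu)$ and $U(\mu)$ be the sharp bounds on $u(1;\gamma)-u(0;\gamma)$, and put $U^+=\max(U,0)$ and $L^-=\max(-L,0)$. Then $r=U^+L^-/(U^++L^-)$, attained by treating with probability $p^*=U^+/(U^++L^-)$, with $0/0=0$ \citep{Manski07}. The best deterministic decision has worst-case regret $\min(U^+,L^-)$, which can be twice as large.

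\section{The regret--information function}\label{sec:omega}

An \emph{advice law} $Q$ is a joint law of a recommendation $J\in[K]$ and the potential outcomes $Y$, with the law of $Y$ in $\Gamma$. Its \emph{gain} and \emph{leakage} are
\[
G(Q)=\E_Q\,u(J;Y)-\max_d\E_Q\,u(d;Y),
\qquad
\cI(Q)=\max_{e\in\cE}\sum_ke_k\,I_Q\big(J;Y(k)\big).
\]
The gain depends on the potential outcomes jointly. The leakage involves them only one at a time. The \emph{regret--information function} is
\begin{equation}\label{eq:omega}
\Omega(R)=\sup\big\{\E\,G(Q_T):\ \E\,\cI(Q_T)\le R\big\},\qquad R\ge0,
\end{equation}
where the supremum is over finitely valued random variables $T$ and families $(Q_t)$ of advice laws. This definition involves no covariates, policy class or sample size.

\begin{proposition}[The prices of ambiguity and sampling]\label{prop:omega}
The function $\Omega$ is concave, nondecreasing, and constant on $[\log K,\infty)$. Moreover,
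\[
\Omega(0)=\bar r
\qquad\text{and}\qquad
\Omega(R)\le\bar r+\sqrt{8R/\eta}.
\]
\end{proposition}

The price of ambiguity is thus the largest gain from advice that is independent of each single potential outcome. In the opening example, let a fair coin choose between the two scenarios, and recommend the drug in the first. This advice has zero leakage and is worth $0.1$ of a saved life.

\section{Learning from a finite sample}\label{sec:learn}

\subsection{The learning algorithm}\label{sec:algo}

Let $|\Pi|\le M$. The algorithm keeps weights $W_i$ on $\Pi$, starting from the uniform weights $W_1$. The \emph{vote} $w_i(x)\in\Delta_K$ is the law of $\pi(x)$ when $\pi\sim W_i$. For each vote $w$, a convex program (Lemma~\ref{lem:step}) supplies a lottery $p^w$, a design $e^w\in\cE$, and a revised vote $\theta^w(k,y)$ for each possible observation $(k,y)$. The revised vote has the same support as $w$.

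\begin{enumerate}
\item For $i=1,\dots,n$, let $w=w_i(X_i)$, use the design $e^w$, and update
\begin{equation}\label{eq:update}
W_{i+1}(\pi)=W_i(\pi)\,\frac{\theta^w_j(D_i,Y_i(D_i))}{w_j},\qquad j=\pi(X_i).
\end{equation}
\item Return $\hat\pi(x)=(n+1)^{-1}\sum_{i=1}^{n+1}p^{w_i(x)}$.
\end{enumerate}
The update preserves the total weight. No outcome model, principal score or identification bound is estimated.

\subsection{The exact minimax regret}

\begin{theorem}[Minimax regret]\label{thm:main}
For every utility, $n\ge1$, $M\ge2$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:main}
\Omega\!\left(\frac{(1-\alpha)\log M}{n}\right)-\frac1n-Kn\exp\!\left\{-\frac{\alpha^2\log M}{32\log(3Kn)}\right\}
\ \le\ \Reg_n(M)\ \le\ \Omega\!\left(\frac{\log M}{n+1}\right).
\end{equation}
In addition:
\begin{enumerate}
\item[(a)] If $\cE=\{e\}$, the upper bound holds for $\Reg_n(\Pi)$ whenever $\Pi$ is countable and makes at most $M$ distinct assignments to any $n+1$ points.
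\item[(b)] If the outcome sets are finite, with counting measure, the lower bound holds even when the supremum over $P$ is restricted to populations in which $Y$ is a function of $X$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Exactness]\label{cor:exact}
Fix a utility and a design set for which $\Omega$ is not constant. If $n\to\infty$ and $\log M/(\log n)^2\to\infty$, then
\[
\Reg_n(M)-\bar r=\{1+o(1)\}\,\big\{\Omega(\log M/n)-\bar r\big\}.
\]
\end{corollary}

\begin{corollary}[Individual classes]\label{cor:class}
Suppose $|\Pi|\le M$, or part (a) applies. If $\{\pi(x):\pi\in\Pi\}=[K]$ for some $x$, then
\[
\bar r\le\Reg_n(\Pi)\le\bar r+\sqrt{8\log M/(\eta n)}.
\]
\end{corollary}

For two treatments and a class of VC dimension $v$, Sauer's lemma lets us take $\log M=v\log(n+2)$ in part (a). At the other extreme, Corollary~\ref{cor:exact} allows exponentially many policies. The function $\Omega$ then traces the whole passage from $\bar r$ to $\Omega(\log K)$, the regret attainable with no data.

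Part (b) bears directly on the two-step approach. When $Y$ is a function of $X$, the principal scores are identified and $r(\mu_X)=0$. The excess worst-case regret of \citet{BIJ} then coincides with our regret. So whenever $\bar r>0$, no procedure makes that excess vanish uniformly, even if $\log M/n\to0$. The obstacle is that a finite sample cannot distinguish complicated dependence on covariates from ambiguity.

\subsection{Observational data and population-specific guarantees}\label{sec:obs}

The value $\bar r$ refers to the most ambiguous population. In an easier population we would like regret near $\E\,r(\mu_X)$. By part (b), this requires prior knowledge or a good pilot estimate. We now show that a pilot can be used without giving up $\bar r$, and with unknown propensity scores.

\begin{assumption}[Observational study]\label{a:obs}
The records are i.i.d., and $D$ is independent of $Y$ given $X$, with unknown propensities $e_k(x)$. A separate sample, treated as fixed, supplies propensities $\hat e_k(x)\ge\eta_0>0$, marginals $\hat\mu_x$, and functions $\rho_x(\mu)\ge r(\mu)$ that are convex and $L^1$-continuous in $\mu$. These pilots are constant on the cells of a countable measurable partition of $\mathcal X$.
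\end{assumption}

The last condition only avoids measurable selection. Let $\xi_i(k)$ be independent standard normal variables, and define the Gaussian complexity
\[
\mathcal G_m(\Pi)=\E\sup_{\pi\in\Pi}\frac1m\sum_{i=1}^m\xi_i(\pi(X_i)).
\]
For two treatments and VC dimension $v$, it is $O(\sqrt{v/m})$.

\begin{theorem}[Doubly robust learning]\label{thm:obs}
Under Assumption~\ref{a:obs}, for every countable $\Pi$ there is a learner such that, in every population,
\begin{align*}
\sup_{\pi\in\Pi}V(\pi)-\E\,V(\hat\pi)\le{}&\min\big\{\bar r,\ \E\,\rho_X(\mu_X)\big\}
+\frac{68\sqrt K}{\eta_0}\Big\{\mathcal G_{n+1}(\Pi)+\frac1{\sqrt n}\Big\}\\
&+8\,\E\sum_k\left|\frac{e_k(X)}{\hat e_k(X)}-1\right|\TV(\mu_{X,k},\hat\mu_{X,k}).
\end{align*}
\end{theorem}

The last term vanishes if either the propensity model or the outcome model is correct. The learner's votes are averages of solutions to ordinary weighted policy optimization problems with perturbed scores, so it need not enumerate $\Pi$.

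For two treatments there is a convenient choice of $\rho_x$. Let $\tilde p(x)\in[0,1]$ estimate $p^*(\mu_x)$. Let $\tilde L_x\le L$ and $\tilde U_x\ge U$ be continuous affine functions of $\mu$.

\begin{corollary}[Two treatments]\label{cor:two}
The function $\rho_x=\{1-\tilde p(x)\}^2\tilde U_x^++\tilde p(x)^2\tilde L_x^-$ is a continuous convex majorant of $r$. With all functions evaluated at $X$ and $\mu_X$,
\[
\E\,\rho\le\E\,r+\E\big\{(U^++L^-)(\tilde p-p^*)^2\big\}+\E(\tilde U-U)+\E(L-\tilde L).
\]
\end{corollary}

Treating with probability $\tilde p$ directly has worst-case regret $\max\{(1-\tilde p)U^+,\tilde pL^-\}$, whose excess is linear in $|\tilde p-p^*|$. Against the class $\Pi$, the learner of Theorem~\ref{thm:obs} pays only the square.

\section{Application to ``do no harm'' and to standard welfare}\label{sec:app}

\subsection{Asymmetric counterfactual utilities}

Take two treatments and binary outcomes. The costless utility of \citet{BIJ} has
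\begin{equation}\label{eq:harm}
u(1;y)-u(0;y)=u_g\one\{y_1>y_0\}-u_l\one\{y_1<y_0\},\qquad u_g,u_l\in(0,1].
\end{equation}
Put $u_{\min}=\min(u_g,u_l)$ and $a=\sqrt{(u_g+u_l)/(2u_{\min})}\ge1$.

\begin{theorem}[The cost of doing no harm]\label{thm:harm}
Suppose $(1/2,1/2)\in\cE$. If $n\to\infty$ with $(\log n)^2\ll\log M\ll n$, then
\[
\Reg_n(M)=u_{\min}\left[\frac{a-1}{a+1}+\{1+o(1)\}\frac{\sqrt{2a(2a-1)}}{a+1}\sqrt{\frac{\log M}{n}}\right].
\]
This is attained in a balanced trial by a learner that uses treatments and outcomes only through $S_i=(2D_i-1)\{2Y_i(D_i)-1\}$.
\end{theorem}

Here $S_i$ is the usual inverse probability weighted score for the average treatment effect, with the outcome centered at $1/2$. So, in the minimax sense, a decision maker who wishes to do no harm needs the same statistics as one who only counts survivors. The asymmetry changes how she acts on them.

The nuisance classifiers of \citet{BIJ} fit into Corollary~\ref{cor:two}. Write $m_d=\E Y(d)$. For any $\hat\delta_\tau,\hat\delta_+\in\{0,1\}$,
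\[
(1-\hat\delta_\tau)(m_0-m_1)\le\Pr\{Y(1)<Y(0)\}\le m_0+\hat\delta_+(1-m_0-m_1).
\]
These bounds are affine in the marginals. They are sharp when $\hat\delta_\tau=\one\{m_1\ge m_0\}$ and $\hat\delta_+=\one\{m_0+m_1\ge1\}$. A wrong label loosens them by $|m_1-m_0|$ and $|1-m_0-m_1|$, respectively. The last two terms of Corollary~\ref{cor:two} therefore sum to $|u_g-u_l|\{R_\tau(\hat\delta_\tau)+R_+(\hat\delta_+)\}$, where $R_\tau$ and $R_+$ are the classifier regrets in their Theorem~4.2. In Theorem~\ref{thm:obs} these regrets appear inside a minimum with $\bar r$, so poor classifiers cannot spoil the guarantee.

\subsection{Standard utilities}

\begin{theorem}[The sharp constant for ordinary policy learning]\label{thm:std}
Let $u(d;y)=y_d\in[0,1]$, where each $\nu_k$ has atoms at $0$ and $1$. If $\cE$ contains the uniform design, then
\[
\Reg_n(M)\le\sqrt{\frac{(K-1)\log M}{2n}}.
\]
The ratio of the two sides tends to one when $(\log n)^2\ll\log M\ll n$. If instead $\cE=\{e\}$, both statements hold with $K-1$ replaced by $\kappa(e)=\max_{v\in\Delta_K}\sum_kv_k(1-v_k)/e_k$.
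\end{theorem}

In particular, no adaptive experiment improves on the leading constant of a balanced trial.

\section{Discussion}\label{sec:disc}

We have reduced minimax policy learning with counterfactual utilities to the single-unit optimization problem \eqref{eq:omega}. Its value measures both what identification leaves undetermined and what a finite experiment leaves unlearned.

The result has limits. Exactness refers to the hardest class of a given size, and requires $\log M\gg(\log n)^2$. For a particular class, Corollary~\ref{cor:class} identifies the limit $\bar r$, but the sampling term may be smaller than our bound. The optimal policies are stochastic and generally lie outside $\Pi$. A decision maker who must deploy a single tree, or who measures regret against the unrestricted oracle, faces a different problem. Finally, the algorithm with the sharp constant stores $M$ weights, and the constants in Theorem~\ref{thm:obs} are not sharp. We do not know whether $\Omega$ can be attained using only a policy optimization solver.

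\appendix
\section{Proofs and derivations}\label{sec:proofs}

We use the following minimax theorem \citep{Fan}. Let $\mathcal A$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal B$ be convex. If $F:\mathcal A\times\mathcal B\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal A}\sup_{\mathcal B}F=\sup_{\mathcal B}\min_{\mathcal A}F$.

For tuples of integrable functions, write $d(\mu,\mu')=\frac12\sum_k\|\mu_k-\mu'_k\|_1$. The auxiliary lemmas are proved in Section~\ref{sec:aux}.

\subsection{Main results}

\begin{proof}[Proof of Proposition~\ref{prop:omega}]
Monotonicity is clear. Concavity follows by mixing families. Constancy on $[\log K,\infty)$ holds because $\cI\le\log K$.

Fix $\mu$, and consider the advice laws whose conditional laws given $J$ all lie in $\Gamma(\mu)$. They form a convex set and have zero leakage. Over this set,
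\[
r(\mu)=\min_p\sup_Q\E_Q\{u(J;Y)-u(p;Y)\}=\sup_QG(Q)
\]
by the minimax theorem. Hence $\Omega(0)\ge\bar r$.

Now take any $Q$. Let $v$ be the law of $J$. Let $\gamma_j$ be the law of $Y$ given $J=j$, with marginals $\mu_j$, and put $\bar\mu=\sum_jv_j\mu_j$. Let $p$ attain $r(\bar\mu)$. Lemma~\ref{lem:couple} gives laws $\gamma_j'\in\Gamma(\bar\mu)$ close to $\gamma_j$. Since utility differences lie in $[-1,1]$,
\[
G(Q)\le\sum_jv_j\{u(j;\gamma_j)-u(p;\gamma_j)\}
\le\bar r+2\sum_jv_j\TV(\gamma_j,\gamma_j')
\le\bar r+2\Big\{2\sum_kI(J;Y(k))\Big\}^{1/2}.
\]
The last step uses Jensen's inequality and $I(J;Y(k))=\sum_jv_j\KL(\mu_{jk}\|\bar\mu_k)$. Also $\sum_kI(J;Y(k))\le\cI(Q)/\eta$. Averaging over $T$, with Jensen's inequality again, gives the upper bound on $\Omega(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: upper bound and part (a)]
Let $R=\log M/(n+1)>0$. Let $\lambda\ge0$ be a supergradient of $\Omega$ at $R$, and put $\Phi=\Omega(R)-\lambda R$. Every advice law satisfies
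\[
G(Q)-\lambda\cI(Q)\le\Omega(\cI(Q))-\lambda\cI(Q)\le\Phi.
\]
Fix $\varepsilon>0$ and run the algorithm of Section~\ref{sec:algo} with the rule from Lemma~\ref{lem:step}. For the analysis, continue it through an imaginary unit $n+1$.

Fix $\pi\in\Pi$. Since $X_i$ is independent of $W_i$,
\[
V(\pi)-\E V(\hat\pi)=\frac1{n+1}\sum_{i=1}^{n+1}\E\big\{u(\pi(X_i);\gamma_{X_i})-u(p^{w_i(X_i)};\gamma_{X_i})\big\}.
\]
Condition on $X_i$ and the past. By \eqref{eq:step} and \eqref{eq:update}, the $i$th term is at most $\Phi+\varepsilon+\lambda\,\E\log\{W_{i+1}(\pi)/W_i(\pi)\}$. The logarithms telescope to $\log\{W_{n+2}(\pi)/W_1(\pi)\}\le\log M$. So the regret is at most $\Phi+\varepsilon+\lambda R=\Omega(R)+\varepsilon$.

For part (a), suppose that a list of $n+1$ covariate values is given in advance. Run the same recursion with weights on the at most $M$ assignment vectors that $\Pi$ produces on the list. Call the lottery at step $i$ $p_i$. It depends only on the list and the first $i-1$ records.

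To define $\hat\pi(x)$, insert $x$ at position $i$ of $(X_1,\dots,X_n)$, compute $p_i$, and average over $i=1,\dots,n+1$. When $x$ belongs to a fresh unit, each enlarged sample is i.i.d., because the design is fixed. Therefore
\begin{equation}\label{eq:insert}
V(\pi)-\E V(\hat\pi)=\frac1{n+1}\sum_{i=1}^{n+1}\E\big\{u(\pi(X_i);\gamma_{X_i})-u(p_i;\gamma_{X_i})\big\},
\end{equation}
where the right side refers to one run on $n+1$ i.i.d.\ units. Conditionally on their covariates, the same telescoping argument applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: lower bound and part (b)]
\emph{Step 1: construction.} Put $R=(1-\alpha)\log M/n$ and $N=Kn$. Take $T$ and $(Q_t)$ feasible in \eqref{eq:omega}, with $\E G(Q_T)\ge\Omega(R)-\varepsilon$. In each $Q_t$, replace $J$ with probability $1/n$ by an independent uniform draw. This lowers the gain by at most $1/n$, and by data processing it does not raise the leakage. The law $v_t$ of $J$ now satisfies $v_t(j)\ge1/N$. Let $\gamma_{tj}$ be the law of $Y$ given $J=j$ under $Q_t$, and let $\bar\gamma_t=\sum_jv_t(j)\gamma_{tj}$.

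The covariate is $X=(T,J_1,\dots,J_M)$, where the $J_m$ are i.i.d.\ from $v_T$ given $T$. The policies are $\pi_m(X)=J_m$. In population $P_m$, the law of $Y$ given $X$ is $\gamma_{TJ_m}$. In a reference population $P_0$, it is $\bar\gamma_T$.

For any random coefficients $c_m$ independent of $X$, conditional independence of the $J_m$ and Cauchy--Schwarz give
\begin{equation}\label{eq:fluct}
\E\sum_j\Big|\sum_mc_m\big(\one\{J_m=j\}-v_T(j)\big)\Big|
\le\E\sum_j\Big(v_T(j)\sum_mc_m^2\Big)^{1/2}
\le\Big(K\,\E\sum_mc_m^2\Big)^{1/2}.
\end{equation}

\emph{Step 2: reduction to a diffuse posterior.} Fix a procedure, which may use independent randomization. Draw $m^*$ uniformly, generate the data from $P_{m^*}$, and let $W$ be the posterior of $m^*$. Given the data and a fresh covariate $X$, the fresh outcome has law $\sum_jq_j\gamma_{Tj}$, where $q_j=\sum_mW_m\one\{J_m=j\}$. Any decision therefore has conditional expected utility at most $\max_du(d;\bar\gamma_T)+\frac12\|q-v_T\|_1$. The policy $\pi_{m^*}$ has value $\E\,\E_{Q_T}u(J;Y)$. By \eqref{eq:fluct},
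\begin{equation}\label{eq:bayes}
\text{Bayes regret}\ \ge\ \E\,G(Q_T)-\tfrac12\Big(K\,\E\sum_mW_m^2\Big)^{1/2}.
\end{equation}

Let $\ell_{tkj}\le N$ be the density of the $k$th marginal of $\gamma_{tj}$ with respect to that of $\bar\gamma_t$. The design probabilities cancel, so the likelihood ratio of the first $i$ records under $P_m$ against $P_0$ is
\[
\Lambda_m(i)=\prod_{h\le i}\ell_{T_hD_hJ_{hm}}\big(Y_h(D_h)\big).
\]
Write $\Lambda_m=\Lambda_m(n)$. Then $W_m=\Lambda_m/\sum_{m'}\Lambda_{m'}$. The data have density $\sum_m\Lambda_m/M$ with respect to their law under $P_0$, so $\E(1/\sum_m\Lambda_m)\le1/M$. With $A=M^{1-\alpha/2}$, it follows that
\begin{equation}\label{eq:post}
\E\sum_mW_m^2=\E\,W_{m^*}\le\Pr(\Lambda_{m^*}>A)+A/M.
\end{equation}

\emph{Step 3: no design makes the true likelihood large.} Let $s=\alpha/\{4\log(3N)\}$. Then $s\le\alpha/4$ and $C:=(1+s)N^s\le\exp(\alpha/4)$. For $0\le z\le N$,
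\[
z^{1+s}-1-(1+s)(z-1)\le sC\,(z\log z-z+1).
\]
Indeed, both sides and their first derivatives vanish at $z=1$, and their second derivatives satisfy $s(1+s)z^{s-1}\le sC/z$. Put $H_{tkj}=\E_{\bar\gamma_t}\ell_{tkj}(Y(k))^{1+s}-1$. Since $\ell_{tkj}$ has mean one under $\bar\gamma_t$,
\begin{equation}\label{eq:H}
0\le H_{tkj}\le N^s-1\le1,
\qquad
\sum_jv_t(j)H_{tkj}\le sC\,I_{Q_t}(J;Y(k)).
\end{equation}

Stop the $P_0$-martingale $\Lambda_m(\cdot)$ when it first exceeds $A$, and call the result $\tilde\Lambda_m$. Define
\[
Z_i=\frac1M\sum_m\tilde\Lambda_m(i)^{1+s},
\qquad
c_m=\frac1M\tilde\Lambda_m(i-1)^{1+s}\,\one\{\tilde\Lambda_m(i-1)\le A\}.
\]
Given the past, $X_i$ and $e_i$, the $P_0$-mean of $Z_i-Z_{i-1}$ is
\[
\sum_ke_{ik}\sum_jH_{T_ikj}\sum_mc_m\one\{J_{im}=j\}.
\]
Replace the indicators by $v_{T_i}(j)$. By \eqref{eq:H}, the resulting expression is at most $sC\,\cI(Q_{T_i})Z_{i-1}$, whatever design was chosen. By \eqref{eq:fluct} and $0\le H\le1$, the expected error of the replacement is at most $\sqrt K$, because
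\[
\E_0\sum_mc_m^2\le\frac{A^{1+2s}}{M^2}\sum_m\E_0\tilde\Lambda_m(i-1)=\frac{A^{1+2s}}M\le1.
\]
Since $T_i$ is independent of the past, $\E_0Z_i\le(1+sCR)\E_0Z_{i-1}+\sqrt K$. Now $Z_0=1$ and $(1-\alpha)C\le(1-\alpha)/(1-\alpha/4)\le1-3\alpha/4$. Hence
\[
\E_0Z_n\le(1+n\sqrt K)\,M^{s(1-3\alpha/4)}.
\]
Changing measure at the stopping times gives
\[
\Pr(\Lambda_{m^*}>A)\le\frac1M\sum_m\E_0\big[\tilde\Lambda_m(n)\one\{\tilde\Lambda_m(n)>A\}\big]
\le A^{-s}\E_0Z_n\le(1+n\sqrt K)M^{-s\alpha/4}.
\]
So \eqref{eq:post} is at most $(2+n\sqrt K)M^{-s\alpha/4}$, and the subtracted term in \eqref{eq:bayes} is at most $KnM^{-s\alpha/8}$. Worst-case regret is at least Bayes regret. Letting $\varepsilon\to0$ proves the lower bound.

\emph{Step 4: part (b).} Append to $X$ an independent coordinate $B$, uniform on $\{1,\dots,N'\}$. After drawing $m^*$, draw a table of independent entries $F(x,b)$, each from the law of $Y$ given $X=x$ under $P_{m^*}$. Set $Y=F(X,B)$. This is a prior over populations in which the covariates determine $Y$.

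When the $n$ sampled units and the fresh unit have distinct values of $B$, their outcomes have the same joint law as if $B$ were pure noise. That event has probability at least $1-(n+1)^2/N'$. Pure noise is a form of independent randomization, so Steps 2 and 3 apply to it. Let $N'\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Put $R=\log M/n$ and $D(R)=\Omega(R)-\bar r$. By Proposition~\ref{prop:omega}, $D((1-\alpha)R)\ge(1-\alpha)D(R)$ and
\[
D(R)\ge\min(R/\log K,1)\,D(\log K),\qquad D(\log K)>0.
\]
Thus $nD(R)\to\infty$. For fixed $\alpha$, the two error terms in \eqref{eq:main} are $O(1/n)$. Let $n\to\infty$ and then $\alpha\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
The upper bound combines Theorem~\ref{thm:main} and Proposition~\ref{prop:omega}. For the lower bound, concentrate $X$ at the given point. Take advice $Q$ with zero leakage, draw $J$ once, and let the population have outcome law $\gamma_J$. These laws share their marginals, so the data are independent of $J$. The Bayes regret is therefore at least $G(Q)$, whose supremum over such $Q$ is $\bar r$.
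\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
We use the insertion construction, so that \eqref{eq:insert} holds. It remains to define the lotteries $p_i$ for a given list $X_1,\dots,X_{n+1}$.

Put $\rho_x^1\equiv\bar r$ and $\rho_x^2=\rho_x$. For vectors $z_i$ indexed by $[K]\times\{1,2\}$, let
\[
F(z_1,\dots,z_{n+1})=\max_{\pi\in\Pi,\ b\in\{1,2\}}\ \sum_iz_i(\pi(X_i),b).
\]
Let $\xi_i$ be independent standard Gaussian vectors in $\mathbb R^{2K}$, and let $\sigma=48\sqrt{2K}/\eta_0$. Given earlier scores $\psi_1,\dots,\psi_{i-1}$, define the convex function
\[
h_i(z)=\E_\xi F(\psi_1,\dots,\psi_{i-1},z,\sigma\xi_{i+1},\dots,\sigma\xi_{n+1}).
\]
Let $q_i$ be the law, over $\xi$, of the pair $(\pi(X_i),b)$ at the maximizer when $z=0$, with ties broken in a fixed order. Then $q_i$ is a subgradient of $h_i$ at $0$.

Choose a rational probability vector $q_i'$ with $\|q_i-q_i'\|_1\le\varepsilon$. Apply Lemma~\ref{lem:linear} with $q_i'$ and the pilots at $X_i$. Only countably many applications are needed, so all choices are measurable. Let $p_i$ be the resulting lottery, and let $\psi_i$ be the resulting score vector evaluated at $(D_i,Y_i(D_i))$. Then $3\|\psi_i\|_2\le\sigma$ and $\langle q_i,\psi_i\rangle\le16\varepsilon/\eta_0$.

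Lemma~\ref{lem:gauss} gives $h_i(\psi_i)\le\E_\xi h_i(\sigma\xi_i)+16\varepsilon/\eta_0$. Since $\E_\xi h_i(\sigma\xi_i)=h_{i-1}(\psi_{i-1})$ for $i\ge2$, iteration yields
\[
F(\psi_1,\dots,\psi_{n+1})\le\sigma\,\E_\xi F(\xi_1,\dots,\xi_{n+1})+16(n+1)\varepsilon/\eta_0.
\]
Given the covariates, $F(\xi_1,\dots,\xi_{n+1})$ is the maximum of two i.i.d.\ variables, one for each $b$. Each has variance at most $n+1$ by the Gaussian Poincar\'e inequality. Therefore
\[
\E F(\xi_1,\dots,\xi_{n+1})\le(n+1)\mathcal G_{n+1}(\Pi)+\sqrt{(n+1)/2}.
\]

Fix $\pi$ and $b$. Apply \eqref{eq:linear} to each term of \eqref{eq:insert}, conditionally on the covariates and the earlier records. This gives
\[
V(\pi)-\E V(\hat\pi)\le\E\rho_X^b(\mu_X)+8\,\E\,\err_X+\E F(\psi_1,\dots,\psi_{n+1})/(n+1),
\]
where $\err_x$ is the quantity in Lemma~\ref{lem:linear} at $x$. Take $\varepsilon$ small and use $48\sqrt2<68$.
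\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Positive and negative parts of continuous affine functions are continuous and convex. For every $p$, completing the square gives
\[
(1-p)^2U^++p^2L^-=r+(U^++L^-)(p-p^*)^2.
\]
Both inequalities now follow from $0\le\tilde U^+-U^+\le\tilde U-U$ and $0\le\tilde L^--L^-\le L-\tilde L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harm}]
Exchanging the treatments exchanges $u_g$ and $u_l$, and $\Omega$ scales with the utility. So in computing $\Omega$ we may take $u_g=1$ and $u_l=2a^2-1$.

\emph{Step 1: reduction to three parameters.} Let $b(y)$ be the difference in \eqref{eq:harm}. Checking the four strata shows that
\[
a^2(y_1-y_0)-(a^2-1)\le b(y)\le y_1-y_0.
\]
Given $Q$, put $v=\Pr(J=1)$ and $\tau_j=\E\{Y(1)-Y(0)\mid J=j\}$. Then
\begin{align*}
G(Q)&=\min\big\{v\,\E(b\mid J=1),\ -(1-v)\,\E(b\mid J=0)\big\}\\
&\le g(v,\tau_1,\tau_0):=\min\big\{v\tau_1,\ (1-v)(a^2-1-a^2\tau_0)\big\}.
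\end{align*}
Under the balanced design, $S\in\{-1,1\}$ has mean $\tau_j$ given $J=j$. By data processing, $\cI(Q)\ge I(J;S)=:\iota(v,\tau_1,\tau_0)$.

If $\tau_1\ge0$, both inequalities can be made equalities. Given $J=j$, let $Y(1)$ and $Y(0)$ have means $(1+\tau_j)/2$ and $(1-\tau_j)/2$. Take $Y(1)\ge Y(0)$ when $J=1$, and $Y(1)=1-Y(0)$ when $J=0$. Both arms then have mutual information $\iota$ with $J$, so $\cI(Q)=\iota$ whatever $\cE$ is. If $\tau_1<0$, then $g\le0$.

Thus $\Omega$ is the least concave majorant of $\omega(R)=\max\{g:\iota\le R\}$. In particular, $G(Q)\le\Omega(I(J;S))$ for every $Q$. So in the proof of Lemma~\ref{lem:step} we may fix the balanced design and restrict $\theta$ to functions of $S$, using the posterior given $S$. This leaves the upper bound unchanged and proves the claim about the learner.

\emph{Step 2: expansion at zero.} If $a=1$, the expansion is that in the proof of Theorem~\ref{thm:std} with $K=2$. Suppose $a>1$. Put $x=\tau_1$, $z=a^2-1-a^2\tau_0$ and $\delta=\tau_1-\tau_0$. If $g>0$, then $x,z>0$. Maximizing over $v$ and applying Cauchy--Schwarz gives
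\begin{equation}\label{eq:cs}
g\le\frac{xz}{x+z}\le\frac{a^2x+z}{(a+1)^2}=\frac{a-1}{a+1}+\frac{a^2\delta}{(a+1)^2}.
\end{equation}
Equality holds throughout exactly when $z=ax$ and $v=v^*:=a/(a+1)$. This can be arranged for every small $\delta$.

If $\iota=0$ and $g>0$, then $\delta=0$. Hence $\omega(0)=(a-1)/(a+1)$, with unique maximizer $v=v^*$ and $\tau_1=\tau_0=\tau^*:=1-1/a$. By compactness and continuity, maximizers for $\omega(R)$ converge to this point as $R\to0$. Near it,
\[
\iota=\{1+o(1)\}\frac{v^*(1-v^*)\delta^2}{2(1-\tau^{*2})}=\{1+o(1)\}\frac{a^3\delta^2}{2(a+1)^2(2a-1)}.
\]
With \eqref{eq:cs} and its equality case, this gives $\omega(R)=\omega(0)+\{c+o(1)\}\sqrt R$, where $c=\sqrt{2a(2a-1)}/(a+1)$.

Since $\omega\le1$, for each $\varepsilon>0$ there is $R_0>0$ such that $\omega(R)\le\omega(0)+(c+\varepsilon)\sqrt R+R/R_0$ for all $R$. This bound is concave, so $\Omega$ has the same expansion as $\omega$. Apply Corollary~\ref{cor:exact}.
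\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:std}]
Let $e\in\cE$ have positive coordinates. Given $Q$, let $v$ be the law of $J$ and $c_k=\mathrm{Cov}(\one\{J=k\},Y(k))$. Since $\max_d\E Y(d)\ge\sum_kv_k\E Y(k)$, we have $G(Q)\le\sum_kc_k$. Data processing and Pinsker's inequality give
\[
v_k(1-v_k)\,I(J;Y(k))\ge2v_k(1-v_k)\,\mathrm{Var}\big[\E\{Y(k)\mid\one\{J=k\}\}\big]=2c_k^2.
\]
By Cauchy--Schwarz, $G(Q)\le\{\kappa(e)\cI(Q)/2\}^{1/2}$. Hence $\Omega(R)\le\{\kappa(e)R/2\}^{1/2}$.

Conversely, let $v$ attain $\kappa(e)$ and draw $J\sim v$. Take binary outcomes with
\[
\Pr\{Y(k)=1\mid J\}=\tfrac12+t\,(\one\{J=k\}-v_k)/e_k.
\]
Then $G=t\kappa(e)$, and $\sum_ke_kI(J;Y(k))=\{2+o(1)\}t^2\kappa(e)$ as $t\to0$. So the bound is tight as $R\to0$ when $\cE=\{e\}$.

For uniform $e$, the maximizing $v$ is uniform and $\kappa(e)=K-1$. All the $I(J;Y(k))$ are then equal, so the same example works for any $\cE$ containing $e$. Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}.
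\end{proof}

\subsection{Auxiliary lemmas}\label{sec:aux}

\begin{lemma}\label{lem:couple}
For every $\gamma\in\Gamma(\mu)$ and all marginals $\mu'$, there is $\gamma'\in\Gamma(\mu')$ with
\[
\TV(\gamma,\gamma')\le\min\Big\{d(\mu,\mu'),\ \Big(2\sum_k\KL(\mu_k\|\mu_k')\Big)^{1/2}\Big\}.
\]
Consequently $|r(\mu)-r(\mu')|\le2d(\mu,\mu')$.
\end{lemma}

\begin{proof}
Put $z_k=(1-\mu_k'/\mu_k)^+$, which is defined $\gamma$-almost surely. The measure $\{1-\max_kz_k(y_k)\}\gamma(dy)$ has $k$th marginal at most $(1-z_k)\mu_k\le\mu_k'$. Its missing mass is $\zeta=\E_\gamma\max_kz_k$. If $\zeta>0$, add $\zeta$ times the product of the normalized marginal deficits. The result $\gamma'$ lies in $\Gamma(\mu')$, and
\[
\TV(\gamma,\gamma')\le\zeta\le\min\Big\{\sum_k\E z_k,\ \Big(\sum_k\E z_k^2\Big)^{1/2}\Big\}.
\]
Here $\E z_k=\TV(\mu_k,\mu_k')$. Next apply $\{(1-t)^+\}^2\le2(t-1-\log t)$ to $t=\mu_k'/\mu_k$, whose mean is at most one. This gives $\E z_k^2\le2\KL(\mu_k\|\mu_k')$. The last claim follows from \eqref{eq:r}, since utility differences lie in $[-1,1]$.
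\end{proof}

\begin{lemma}\label{lem:step}
Let $\lambda\ge0$ and $\varepsilon>0$, and suppose $G(Q)-\lambda\cI(Q)\le\Phi$ for every advice law. There is a measurable rule $w\mapsto(p^w,e^w,\theta^w)$ as in Section~\ref{sec:algo}, with the positive coordinates of $\theta^w$ uniformly bounded away from zero, such that
\begin{equation}\label{eq:step}
u(j;\gamma)-u(p^w;\gamma)\le\Phi+\varepsilon+\lambda\sum_ke^w_k\,\E_\gamma\log\frac{\theta_j^w(k,Y(k))}{w_j}
\end{equation}
for every $\gamma\in\Gamma$ and every $j$ with $w_j>0$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1)$ with $-2\lambda\log(1-\delta)\le\varepsilon$. Fix $w$, with support $\mathcal J$. Let $\mathcal A$ consist of the triples $(p,e,\phi)$ with $p\in\Delta_K$, $e\in\cE$, and $\phi_{jk}\in L^\infty(\nu_k)$ satisfying $\phi_{jk}\ge\delta e_k/K$ and $\sum_{j\in\mathcal J}\phi_{jk}=e_k$. This set is convex and weak-$*$ compact. For advice laws with $J\in\mathcal J$, define
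\[
F(p,e,\phi;Q)=\E_Q\Big[u(J;Y)-u(p;Y)-\lambda\sum_ke_k\log\frac{\phi_{Jk}(Y(k))}{e_kw_J}\Big],
\]
where terms with $e_k=0$ are zero. It is finite and affine in $Q$.

On $\mathcal A$ we have, pointwise,
\[
-e_k\log(\phi_{jk}/e_k)=\max_{1\le t\le K/\delta}\{e_k(1+\log t)-t\phi_{jk}\}.
\]
Letting $t$ range over measurable functions of $(j,k,y)$ expresses $F$ as a supremum of weak-$*$ continuous affine functions. So $F$ is convex and lower semicontinuous on $\mathcal A$.

Given $Q$, with $J\sim v$, let $p$ be a best constant treatment and let $e$ attain $\cI(Q)$. Take
\[
\phi_{jk}(y)=e_k\big[(1-\delta)\,Q\{J=j\mid Y(k)=y\}+\delta/|\mathcal J|\big].
\]
We have
\[
\E_Q\log\frac{Q\{J\mid Y(k)\}}{w_J}=I(J;Y(k))+\KL(v\|w)\ge I(J;Y(k)).
\]
Hence $F\le G(Q)-\lambda\cI(Q)+\varepsilon/2\le\Phi+\varepsilon/2$.

By the minimax theorem, a single triple satisfies this bound for all $Q$. Set $\theta_j(k,\cdot)=\phi_{jk}/e_k$, using the uniform law on $\mathcal J$ when $e_k=0$ and on exceptional null sets. Taking $J$ constant gives \eqref{eq:step} with $\varepsilon/2$ in place of $\varepsilon$.

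For measurability, fix such a triple for each rational vote. At a general $w$, use the triple of the first rational vote $w'$ that has the same support and satisfies $w'\ge(1-\delta)w$. This costs at most another $\varepsilon/2$.
\end{proof}

\begin{lemma}\label{lem:linear}
Fix $\hat e_k\ge\eta_0$, marginals $\hat\mu$, and real-valued convex majorants $\rho^1,\rho^2$ of $r$. A \emph{state} is a pair $(\gamma,e)\in\Gamma\times\Delta_K$. If $\gamma$ has marginals $\mu$, put $\err=\sum_k|e_k/\hat e_k-1|\,\TV(\mu_k,\hat\mu_k)$. For every probability vector $q$ on $[K]\times\{1,2\}$, there are $p\in\Delta_K$ and scores $\psi_{jb}(k,y)$ with $|\psi_{jb}|\le16/\eta_0$ and $\sum_{j,b}q_{jb}\psi_{jb}\equiv0$ such that, for all $j$, $b$ and all states,
\begin{equation}\label{eq:linear}
u(j;\gamma)-u(p;\gamma)\le\rho^b(\mu)+8\,\err+\sum_ke_k\,\E_\gamma\psi_{jb}(k,Y(k)).
\end{equation}
\end{lemma}

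\begin{proof}
The admissible pairs $(p,\psi)$ form a weak-$*$ compact convex set. Both sides of \eqref{eq:linear} are continuous and affine on it. By the minimax theorem, it suffices to satisfy \eqref{eq:linear} on average under any given finitely supported law of the index $H=(j,b)$ and the state.

The observation $(D,Y(D))$ has density $f(k,y)=e_k\mu_k(y)$. Let $\gamma_H,\mu_H,f_H$ denote averages given $H$, and let $\bar\mu,\bar f$ denote overall averages. Define the affine map
\[
(Af)_k=\hat\mu_k+\frac1{\hat e_k}\Big\{f(k,\cdot)-\hat\mu_k\int f(k,y)\,\nu_k(dy)\Big\}.
\]
In each state, $(Af)_k-\mu_k=(e_k/\hat e_k-1)(\mu_k-\hat\mu_k)$, so $d(Af,\mu)=\err$. Also $d(Af,Af')\le\|f-f'\|_1/\eta_0$. By convexity of $d$ and the triangle inequality,
\[
\E\,d(\mu_H,\bar\mu)\le\E\|f_H-\bar f\|_1/\eta_0+2\,\E\,\err.
\]

Let $p$ attain $r(\bar\mu)$. Both parts of Lemma~\ref{lem:couple}, followed by $r\le\rho^b$ and Jensen's inequality, give
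\[
u(j;\gamma_H)-u(p;\gamma_H)\le r(\mu_H)+4d(\mu_H,\bar\mu)\le\E\{\rho^b(\mu)\mid H\}+4d(\mu_H,\bar\mu).
\]
It remains to find admissible scores whose average is $(4/\eta_0)\,\E\|f_H-\bar f\|_1$. For indices $h$ of positive probability, set
\[
\beta_h=\frac4{\eta_0}\Big\{\mathrm{sgn}(f_h-\bar f)-\int\mathrm{sgn}(f_h-\bar f)\,\bar f\Big\},
\]
and set $\beta_h=0$ otherwise. Then $\int\beta_h\bar f=0$, and $\int\beta_Hf_H=(4/\eta_0)\|f_H-\bar f\|_1$ almost surely. The scores $\psi_h=\beta_h-\sum_{h'}q_{h'}\beta_{h'}$ have all the required properties.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $h:\mathbb R^m\to\mathbb R$ be convex and Lipschitz, let $q$ be a subgradient at $0$, and let $\xi$ be standard Gaussian. If $\sigma\ge3\|z\|_2$, then $h(z)\le\langle q,z\rangle+\E\,h(\sigma\xi)$.
\end{lemma}

\begin{proof}
After subtracting $h(0)+\langle q,\cdot\rangle$, we may assume $h\ge0$, $h(0)=0$ and $q=0$. Let $g$ be a subgradient at $z$, and put $c=\langle g,z\rangle-h(z)$. Then $h(x)\ge\langle g,x\rangle-c$ for all $x$. Taking $x=0$ shows $c\ge0$. Since $h\ge0$, it follows that $h(x)\ge\langle g,x\rangle^+-c$. The positive part of a standard normal variable has mean greater than $1/3$, so
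\[
\E\,h(\sigma\xi)\ge\sigma\|g\|_2/3-\langle g,z\rangle+h(z)\ge h(z).\qedhere
\]
\end{proof}

\end{document}
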